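\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,enumitem,geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\Acal}{\mathcal A}
\newcommand{\Fcal}{\mathcal F}
\newcommand{\Ucal}{\mathcal U}
\newcommand{\Vcal}{\mathcal V}
\newcommand{\Zcal}{\mathcal Z}
\newcommand{\sP}{\mathsf P}
\newcommand{\rt}{\mathsf r}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
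\title{Convex stochastic control with delay in the volatility:\\
classical solutions and optimal feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study problems in which the control reaches both the drift and the volatility after a pointwise delay: $dX_t=b(t,\alpha_{t-d})dt+\sigma(t,\alpha_{t-d})dW_t$. Their Hamilton--Jacobi--Bellman equation is infinite dimensional and has no diffusion in the direction of the pending controls. We assume that the coefficients are affine in the control and uniformly elliptic, that the control set is compact and convex, and that the costs are convex, with at most exponential growth and a weak form of strict convexity. The costs need not be differentiable. We prove that the value function is the unique classical solution, in every dimension and for every horizon and delay. The optimal control is a continuous feedback, built from the expected gradient and Hessian of the value one delay ahead. An example shows that convexity cannot be dropped, although it is not needed for regularity without delay. As an application we obtain Merton's portfolio rule under execution delay. It holds for every non-affine concave utility of at most exponential growth when there are position limits and unhedgeable income. For one asset and long initial orders it also holds without them, if absolute risk aversion is bounded and bounded away from zero.
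\end{abstract}

\tableofcontents

\section{Introduction}

Many decisions take effect some time after they are made. Advertising acts with a lag, a plant takes time to build, and an order is executed after it has been sent. We refer to \cite{LM} for a list of applications and to \cite{BP} for execution delay. In portfolio choice the delayed decision sets the risk as well as the expected gain, so the delay enters the volatility.

Two methods apply to such problems. The maximum principle \cite{CW,GuM} describes optimal controls through conditional expectations of future adjoint processes, but does not by itself express them through the value function. Dynamic programming does so, provided that the value function is regular on a state space which contains the pending controls \cite{FF}. Gozzi and Masiero \cite{GM} prove this regularity by partial smoothing when the delayed control acts on the drift and the noise is additive. For delays in the state, de Feo, Federico and \'Swi\k{e}ch \cite{dFFS} allow a controlled volatility and obtain viscosity solutions with partial $C^{1,\alpha}$ regularity. Feedbacks built on the first derivative are studied in \cite{dFS,dFSW}. A feedback for the volatility, however, involves second derivatives. Saporito and Zhang \cite{SZ} derive a master equation for control with delayed information and obtain classical solutions in special cases. Dolinsky \cite{Do} solves the exponential utility problem in a class of Gaussian markets.

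Our starting point is the paper of Lefebvre and Miller \cite{LM}, which singles out the delayed control of the volatility as the hard case. They minimize $\E[X_T^2]$ for $dX_t=\alpha_{t-d}(b\,dt+\sigma dW_t)$. A quadratic ansatz leads them to Riccati partial differential equations, which they solve under a restriction on the horizon. When the cost is not quadratic there is no such ansatz. It is then unclear whether the value function has the derivatives that a feedback requires. The Evans--Krylov theorem \cite{Ev,Kr}, which settles this question without delay, does not apply, since the noise acts in only finitely many of the infinitely many directions of the state.

\medskip
\noindent\textbf{Main contributions.} We answer this question for convex, uniformly elliptic problems with a compact control set (Assumption \ref{ass}). For every horizon and delay, the value function $V$ is the unique classical solution of the Hamilton--Jacobi--Bellman (HJB) equation (Theorems \ref{T:verif} and \ref{T:main}). If $\ell$ is the cost of the control and $K$ the control set, the optimal control is
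\begin{equation}\label{eq:intro}
\alpha^*_t=\argmin_{k\in K}\Big\{\ell(t+d,k)+b(t+d,k)\cdot\E_t[DV_{t+d}]
+\tfrac12\tr\big(\sigma\sigma^\top(t+d,k)\,\E_t[D^2V_{t+d}]\big)\Big\},
\end{equation}
where the derivatives are taken along the optimal path. The expression in braces is the derivative of $V$ at time $t$ with respect to the most recent pending control. Thus \eqref{eq:intro} is a feedback, and its closed loop equation has a unique solution. To our knowledge this is the first such result for a general class of costs with a pointwise delay in the control of the volatility.

The proof goes backward through slices of length $d$, as is done for Riccati equations in \cite{Al,LM}. Our observation is that on each slice the Hessian inside the nonlinearity comes from the \emph{next} slice. Convexity makes the optimal control stable, so the nonlinearity is a H\"older source term in a linear heat equation, and Schauder's estimate applies.

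Convexity cannot be removed. Theorem \ref{T:shock} gives a uniformly elliptic problem with polynomial data whose value function is not differentiable. Finally, we deduce a delayed version of Merton's rule and, for a class of utilities, the price of a small delay.

Our coefficients do not depend on the state, apart from a linear term in the drift. The quadratic problem of \cite{LM} has unbounded controls and a volatility that can vanish, so it is not itself covered by Assumption \ref{ass}. Their market is treated in Section \ref{S:one} for utilities whose risk aversion is bounded above and below.

\medskip
\noindent\textbf{Outline of the paper.} Section \ref{S:form} sets up the problem and the equation. Section \ref{S:main} contains the verification and existence theorems, Section \ref{S:shock} the counterexample, and Section \ref{S:app} the applications. The slice by slice argument is in Appendix \ref{app}.

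\medskip
\noindent\textbf{Notations.} We work on the canonical space of a finite dimensional Brownian motion $W$ with filtration $(\Fcal_t)$, and write $\E_t=\E[\,\cdot\,|\Fcal_t]$. The symbol $D$ denotes derivatives in $x\in\R^n$. The positive constants $C,c$ depend only on the data, including $d$ and $T$, and change from line to line. In the same way, $\omega$ denotes any function of the form
\[
\omega(x,\delta)=C\min\big\{e^{C|x|},\ e^{C|x|^2}\delta^\theta\big\},\qquad \delta\ge0,
\]
with $\theta\in(0,1]$ depending only on the data. Sums, products and positive powers of such functions, their products with $e^{C|x|}$, and $\omega(x,\omega(x,\delta))$ are all bounded by another such function. If $\zeta$ and $\delta\ge0$ are random and $\E e^{c|\zeta|^2}\le C$, then
\begin{equation}\label{eq:omega}
\E\big[\omega(|x|+|\zeta|,\delta)\big]\le\omega(x,\E\delta).
\end{equation}
To see this, use $\min\{A,B\}\le A^{1-\gamma}B^\gamma$ with $\gamma$ small, then the Cauchy--Schwarz and Jensen inequalities. A function $F$ of a variable $z$ that includes $x$ is called \emph{H\"older} if
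\[
|F(z)|\le Ce^{C|x|},\qquad |F(z)-F(z')|\le\omega(|x|+|x'|,|z-z'|).
\]
Given the first bound, the second need only be checked for $|z-z'|\le1$.

\section{Formulation of the problem and heuristic approach}\label{S:form}

Fix $T>d>0$ and let $S=T-d$ be the last date at which a decision matters. We index controls by their execution date, $a_s=\alpha_{s-d}$. They take values in a set $K\subset\R^m$. The state and the cost are
\begin{gather*}
X_s=X_s^{t,x,a}=x+\int_t^s b(r,a_r)\,dr+\int_t^s\sigma(r,a_r)\,dW_r\in\R^n,\\
J(t,x;a)=\E\Big[g(X_T)+\int_t^T\big(f(s,X_s)+\ell(s,a_s)\big)ds\Big].
\end{gather*}

\begin{assumption}\label{ass}\leavevmode
\begin{enumerate}[label=\textup{(A\arabic*)}]
\item $K$ is nonempty, compact and convex. The functions $b,\sigma$ are continuous and affine in the control, and $\Sigma:=\sigma\sigma^\top\ge cI$. The functions $f,g,\ell$ are continuous, $\ell$ is Lipschitz in the control uniformly in time, and $|f|+|g|\le Cw$, where $w(x)=e^{c_0|x|}$ for a fixed $c_0>0$.
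\item The functions $g$, $f(s,\cdot)$ and $\ell(s,\cdot)$ are convex.
\item One of the following holds:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\ell(s,\cdot)$ is strongly convex, uniformly in $s$;
\item $|\sigma(s,k)-\sigma(s,k')|\ge c|k-k'|$, and $g$ is strongly convex on some ball;
\item $|\sigma(s,k)-\sigma(s,k')|\ge c|k-k'|$, $n=1$, $g$ is not affine, and one entry of $\sigma$ is independent of the control and never vanishes.
\end{enumerate}
\end{enumerate}
\end{assumption}

\begin{remark}
In cases (ii) and (iii) one may take $\ell=0$. As in \cite{LM}, the control is then penalized only through the risk it creates. A term $MX_s$ in the drift is removed by passing to $e^{-sM}X_s$, which preserves Assumption \ref{ass}.
\end{remark}

The coefficients are bounded, so \eqref{eq:omega} applies to $\zeta=\sup_s|X_s-x|$, uniformly in the control. We use this without further mention.

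Let $\Ucal$ be the set of measurable maps $u:[0,T]\to K$, with the $L^1$ distance $\|u-u'\|$. An extended state is a triple $z=(t,x,u)$, and we put $|z-z'|=|t-t'|+|x-x'|+\|u-u'\|$. The restriction of $u$ to the \emph{window} $[t,t+d]$ lists the pending controls. The admissible set $\Acal(t,u)$ consists of the $K$-valued processes $a$ such that $a=u$ up to time $t+d$ and $(a_{s+d})_{s\ge t}$ is progressively measurable for the filtration of $(W_s-W_t)_{s\ge t}$. The value function
\[
V(z)=\inf_{a\in\Acal(t,u)}J(t,x;a)
\]
depends on $u$ only through the window. For $t\ge S$ it is the Gaussian integral $J(t,x;u)$, so the equation will be posed on $\Zcal=[0,S]\times\R^n\times\Ucal$. With $Z_s=(s,X_s,a)$, the dynamic programming principle reads
\begin{equation}\label{eq:dpp}
V(z)=\inf_{a\in\Acal(t,u)}\E\Big[\int_t^s(f+\ell)\,dr+V(Z_s)\Big],\qquad t\le s\le T.
\end{equation}
Its proof is the usual one. Freezing the Brownian path up to time $s$ gives one inequality. It also shows that an optimal control attains the infimum in \eqref{eq:dpp} and is almost surely optimal from $Z_s$. For the other inequality one pastes nearly optimal controls along a countable partition of $\R^n\times\Ucal$. This is possible because the cost is continuous in $(x,u)$, uniformly in the later controls.

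To guess the equation, set
\[
H(s,k,p,P)=\ell(s,k)+b(s,k)\cdot p+\tfrac12\tr\big(\Sigma(s,k)P\big).
\]
Suppose that replacing $u$ by $k$ on an interval of length $\eps$ near $r$ changes $V(z)$ by about $\eps[\delta V(z;r,k)-\delta V(z;r,u_r)]$. During $[t,t+\eps]$ the position is driven by $u$, while the controller chooses what replaces $u$ on $[t+d,t+d+\eps]$. So \eqref{eq:dpp} suggests that $V$ solves
\begin{equation}\label{eq:hjb}
\partial_tv+H(t,u_t,Dv,D^2v)+f(t,x)+Nv=0,\qquad v(S,x,u)=J(S,x;u),
\end{equation}
where
\[
Nv(z)=\min_{k\in K}\delta v(z;t+d,k)-\delta v(z;t+d,u_{t+d}).
\]
Since $u$ is indexed by calendar time, the transport term of \cite{LM} is part of $\partial_tv$.

\begin{definition}\label{D:sol}
A function $v$ on $\Zcal$, depending on $u$ only through the window, is a classical solution of \eqref{eq:hjb} if the following hold.
\begin{enumerate}[label=\textup{(\alph*)}]
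\item $v$ is twice differentiable in $x$, and $v,Dv,D^2v$ are H\"older.
\item There is a continuous function $\delta v(z;r,k)$, defined for $r\in[t,t+d]$ and $k\in K$, which depends on $u$ only through the window and is H\"older in $z$ uniformly in $(r,k)$, such that for all $u'\in\Ucal$
\begin{multline}\label{eq:deriv}
\Big|v(t,x,u')-v(z)-\int_t^{t+d}\big[\delta v(z;r,u'_r)-\delta v(z;r,u_r)\big]dr\Big|\\
\le\|u'-u\|\,\omega(x,\|u'-u\|).
\end{multline}
\item For every continuous $u$, the function $v(\cdot,\cdot,u)$ is $C^{1,2}$ and satisfies \eqref{eq:hjb} at every point.
\end{enumerate}
\end{definition}

Condition (b) determines $\delta v$ up to a term independent of $k$, so $Nv$ is unambiguous. Given (a), (b) and the terminal condition, (c) is equivalent to the following identity, for all $u\in\Ucal$ and $t\le t'\le S$, with $X=X^{t,x,u}$:
\begin{equation}\label{eq:mild}
v(z)=\E\Big[v(t',X_{t'},u)+\int_t^{t'}\big(f(s,X_s)+\ell(s,u_s)+Nv(s,X_s,u)\big)ds\Big].
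\end{equation}
Indeed, (c) gives \eqref{eq:mild} for continuous $u$ by It\^o's formula, and then for all $u$ by density and dominated convergence. Conversely, let $u$ be continuous. Expand $v(t',\cdot,u)$ to second order in \eqref{eq:mild} and divide by $t'-t$. This shows that $\partial_tv$ exists and is the continuous function given by \eqref{eq:hjb}.

\section{Verification and existence results}\label{S:main}

Fix $k_0\in K$. For a control $a$, let $a^{|s}$ be equal to $a$ up to time $s+d$ and to $k_0$ afterwards. It is an $\Fcal_s$-measurable element of $\Ucal$.

\begin{theorem}[Verification]\label{T:verif}
Assume \textup{(A1)}, and let $v$ be a classical solution. Then $v=V$ on $\Zcal$. A control $a\in\Acal(t,u)$ is optimal if and only if $a_{s+d}$ minimizes $\delta v(Z_s;s+d,\cdot)$ over $K$, $ds\otimes d\P$-almost everywhere on $[t,S]$.
\end{theorem}

\begin{proof}
Let $a\in\Acal(t,u)$, and let $[s,s']\subset[t,S]$ have length $\eps\le d$. On this interval $X$ is driven by $a^{|s}$. We may therefore apply \eqref{eq:mild} conditionally on $\Fcal_s$:
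\[
v(Z_s)=\E_s\Big[v(s',X_{s'},a^{|s})+\int_s^{s'}\big(f+\ell+Nv(r,X_r,a^{|s})\big)dr\Big].
\]
Within the window at time $s'$, the controls $a$ and $a^{|s}$ differ only on $[s+d,s'+d]$. By \eqref{eq:deriv},
\[
v(s',X_{s'},a^{|s})=v(Z_{s'})+\int_s^{s'}\big[\delta v(Z_{s'};r+d,k_0)-\delta v(Z_{s'};r+d,a_{r+d})\big]dr
\]
up to an error $\eps\,\omega(X_{s'},\eps)$. In both displays, replace the first argument of $\delta v$ by $Z_r$. The expected error is at most $\eps\,\omega(x,\eps)$, and the terms containing $k_0$ cancel. Summing over a partition of $[t,S]$ and letting its mesh tend to zero, we get
\begin{equation}\label{eq:gap}
J(t,x;a)=v(z)+\E\int_t^S\Big[\delta v(Z_r;r+d,a_{r+d})-\min_{k\in K}\delta v(Z_r;r+d,k)\Big]dr.
\end{equation}
Hence $v\le V$. Now take a partition $(s_i)$ of mesh $\eps\le d$. For $r\in(s_i,s_{i+1}]$, let $a_{r+d}$ be a measurably chosen minimizer of $\delta v(r,X_{s_i},a^{|s_i};r+d,\cdot)$. This defines an admissible control by induction on $i$. For this control the last term of \eqref{eq:gap} is at most $\omega(x,\eps)$. Thus $v=V$, and \eqref{eq:gap} gives the optimality criterion.
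\end{proof}

The following theorem is the main result.

\begin{theorem}[Existence]\label{T:main}
Under Assumption \ref{ass}, every $z\in\Zcal$ has a unique optimal control $a^z$, and $V$ is a classical solution of \eqref{eq:hjb}. If $Z^z$ is the optimal extended state, then for $r\in[t,t+d]$ with $r<T$ one can take
\begin{equation}\label{eq:repr}
\delta V(z;r,k)=H\big(r,k,\ \E[DV(Z^z_r)],\ \E[D^2V(Z^z_r)]\big).
\end{equation}
The function $\delta V(z;r,\cdot)$ is strictly convex for every $r\in[t,t+d]$.
\end{theorem}

\begin{proof}
The proof occupies Appendix \ref{app}.
\end{proof}

\begin{corollary}[Optimal feedback]\label{C:fb}
Under Assumption \ref{ass}, the map
\[
A(z)=\argmin_{k\in K}\delta V(z;t+d,k)
\]
is single valued and continuous on $\Zcal$. The closed loop equation $a_{s+d}=A(s,X_s,a)$ has a unique solution in $\Acal(t,u)$, up to null sets. This solution is the optimal control, and it satisfies \eqref{eq:intro}.
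\end{corollary}

\begin{proof}
The function $\delta V$ is continuous and strictly convex in $k$, and $K$ is compact. This gives the first claim. By Theorem \ref{T:verif} the solutions of the closed loop equation are the optimal controls, and there is exactly one. Since it remains optimal from $Z_s$, formula \eqref{eq:repr} at $z=Z_s$ gives \eqref{eq:intro}.
\end{proof}

\begin{remark}
In \cite{LM} the denominator of the optimal feedback is $P_{\hat{22}}(t,0)=\sigma^2P_{11}(t+d)$, and $2P_{11}$ is the Hessian of the value. Formula \eqref{eq:repr} is the nonlinear form of this identity. For a general cost the future Hessian is random and depends on the controls chosen in the meantime.
\end{remark}

\section{Loss of regularity without convexity}\label{S:shock}

Without delay, a uniformly elliptic problem with smooth data has a classical solution whether or not the costs are convex \cite{Ev,Kr}. The regularity results of \cite{GM}, with delay in the drift only, do not use convexity of the terminal cost either. A delay in the volatility behaves differently. Take $n=1$, $d=2$, $T=3$, $K=[\eta,1]$ and
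\begin{equation}\label{eq:ex}
dX_s=a_s\,dW_s,\qquad J=\E\Big[-\tfrac13X_3^4+2\int_t^3a_s^2\,ds\Big].
\end{equation}
All of Assumption \ref{ass} holds except the convexity of $g$. For $q\in[\frac14,\frac34]$, let $u^q$ equal $\eta$ on $[0,1]$ and $\sqrt q$ afterwards.

\begin{theorem}\label{T:shock}
For small $\eta>0$, the function $q\mapsto V(0,0,u^q)$ of problem \eqref{eq:ex} fails to be differentiable at some point of $(\frac14,\frac34)$, and \eqref{eq:hjb} has no classical solution.
\end{theorem}

\begin{proof}
In this proof $\eta\le\frac14$, and constants do not depend on $\eta$. Given $\Fcal_1$, the variable $X_3$ is Gaussian with mean $X_1=\eta W_1$ and variance $Q=q+\int_2^3a_s^2ds$. So the cost equals $-\E[(X_1^2+Q-1)^2]$, up to a constant independent of $q$ and $a$. Put $\kappa=(1-\eta^2)/2$ and $a_{s+2}^2=1-\kappa+\beta_s$. Then $V(0,0,u^q)=\text{const}-\varphi(1,0,q-\kappa)$, where
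\[
\varphi(\tau,y,\mu)=\sup_{|\beta|\le\kappa}\E[M^2],\qquad
M=\mu+\int_0^\tau\beta_s\,ds+Y_\tau,\qquad Y_s=(\sqrt y+\eta W_s)^2,
\]
and $\beta$ is adapted. We claim that for $|\mu|\le1$, $\tau\le1$ and $0<h\le\frac12$,
\begin{equation}\label{eq:two}
\varphi(\tau,y,\mu)\le\varphi(\tau,0,\mu)+C(y+y^2),\qquad
\varphi(1,0,\mu)\ge\varphi(1-h,0,\mu)+ch.
\end{equation}

The process $Y$ solves $dY=\eta^2ds+2\eta\sqrt Y\,dB$ for a Brownian motion $B$. Let $Y^0$ solve the same equation from $0$, with the same $B$. Then $Y^0\le Y$ by the comparison theorem \cite[Chapter IX]{RY}. Replacing $Y$ by $Y^0$ changes $\E[M^2]$ by at most
\[
\E\big[C(Y_\tau-Y^0_\tau)+Y_\tau^2-(Y_\tau^0)^2\big]\le C(y+y^2).
\]
Moreover, the supremum defining $\varphi$ is the same in every filtration in which this diffusion is Markov. This follows by backward induction for piecewise constant $\beta$, and then by density. The first inequality is proved.

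For the second, take a nearly optimal control for the horizon $1-h$, with outcome $M$. The constant controls $\pm\kappa$ show that $\E[M^2]\ge c$. Since $\E[M^4]\le C$, we get $\E|M|\ge c$. Continue this control with $\beta=\kappa\operatorname{sign}M$ on $[1-h,1]$. By Jensen's inequality the payoff increases by at least $2h(\kappa-\eta^2)\E|M|\ge ch$.

Conditioning on $\Fcal_h$ and using \eqref{eq:two}, we find for $|\mu|\le\frac12$ that
\begin{equation}\label{eq:kink}
\varphi(1,0,\mu)\le\E\sup_{|\nu|\le h}\varphi(1-h,\eta^2W_h^2,\mu+\nu)
\le\sup_{|\nu|\le h}\varphi(1,0,\mu+\nu)-(c-C\eta^2)h.
\end{equation}
As $\eta\to0$, the function $\varphi(1,0,\mu)$ tends to $(|\mu|+\frac12)^2$ uniformly for $|\mu|\le1$. So for small $\eta$ the function $F(q)=\varphi(1,0,q-\kappa)$ has a minimum at some $q_0\in(\frac14,\frac34)$. By \eqref{eq:kink} it cannot have a zero derivative there. Hence it is not differentiable at $q_0$.

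A classical solution would equal $V$, by Theorem \ref{T:verif}. Note that $V(0,0,u)$ depends on $u|_{[1,2]}$ only through $\int_1^2u^2$. Take two disjoint subintervals of $[1,2]$ of length $8h$. Replace $u^{q_0}$ by $(q_0+\frac18)^{1/2}$ on the first, or by $(q_0-\frac18)^{1/2}$ on the second, or make both changes. Applying \eqref{eq:deriv} to these three variations gives $F(q_0+h)+F(q_0-h)-2F(q_0)=o(h)$. As $q_0$ is a minimum, this forces $F'(q_0)=0$, a contradiction.
\end{proof}

\section{Applications to portfolio selection with execution delay}\label{S:app}

\subsection{Several assets with position limits}

As in \cite{LM}, the investor orders amounts of money $\alpha_t$, which are invested at time $t+d$. There are $m$ assets, and the wealth follows
\[
dX_t=\alpha_{t-d}^\top(b\,dt+\sigma\,dW_t)+\sigma_0\,dW^0_t.
\]
Here $b\in\R^m$, $\sigma$ is an invertible matrix, and the independent Brownian motion $W^0$ models unhedgeable income. Orders lie in a compact convex set $K$. Let $\Vcal(z)=\sup\E[U(X_T)]$, where $U$ is concave and $|U|\le Cw$.

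\begin{theorem}[Merton's rule with delay]\label{T:merton}
Assume either that $\sigma_0\ne0$ and $U$ is not affine, or that $0\notin K$ and $U$ is strongly concave on some interval. Then the optimal order at time $t<T-d$ is
\begin{equation}\label{eq:merton}
\alpha^*_t=\operatorname{proj}_K\big(\rho_t\,(\sigma\sigma^\top)^{-1}b\big),\qquad
\rho_t=\frac{\Vcal_x(Z_t)}{\E_t[-\Vcal_{xx}(Z_{t+d})]},
\end{equation}
where the projection is for the norm $|\sigma^\top k|$. Moreover $\E_t[-\Vcal_{xx}(Z_{t+d})]\ge-\Vcal_{xx}(Z_t)>0$.
\end{theorem}

\begin{proof}
Assumption \ref{ass} holds with $g=-U$ and $f=\ell=0$. By \eqref{eq:dpp}, the function
\[
y\mapsto\Vcal(t,x+y,u)-\E\,\Vcal(t+d,X_{t+d}+y,a^z)
\]
is nonnegative and vanishes at $0$. Hence $\E\Vcal_x(Z_{t+d})=\Vcal_x(z)$ and $\E\Vcal_{xx}(Z_{t+d})\le\Vcal_{xx}(z)$. The last quantity is negative by Lemma \ref{L:stab}. Completing the square in \eqref{eq:intro} gives \eqref{eq:merton}.
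\end{proof}

Without delay, Merton's rule \cite{Me} has $\rho_t=-\Vcal_x/\Vcal_{xx}$. With delay, marginal utility is evaluated today, but curvature is evaluated at the execution date, where it is larger on average. The first case of the theorem includes the shortfall criterion $U(x)=-(x_0-x)_+$, the semivariance, and the quadratic criterion.

\subsection{One asset without constraints}\label{S:one}

We return to the market of \cite{LM}: $m=1$, $\sigma_0=0$, $b,\sigma>0$, and all square integrable orders are allowed. Let $U\in C^2$ satisfy $U'>0>U''$. Assume that its risk tolerance $\rt=-U'/U''$ takes values in an interval $[\rt_-,\rt_+]\subset(0,\infty)$.

\begin{theorem}\label{T:free}
Assume that the initial pending orders lie in a compact subset of $(0,\infty)$. For all $T>d>0$ the unique optimal order is $\alpha^*_t=b\rho_t/\sigma^2$, with $\rho_t$ as in \eqref{eq:merton}, and $\rt_-\le\rho_t\le\rt_+$.
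\end{theorem}

\begin{proof}
Choose a compact interval $K\subset(0,\infty)$ whose interior contains the initial orders and $[b\rt_-/\sigma^2,b\rt_+/\sigma^2]$. Theorem \ref{T:merton} applies to the problem constrained to $K$. Put $e_\pm(h)=\rt_\pm(1-e^{-h/\rt_\pm})$. The bounds on $\rt$ give
\[
U'(y)e_-(h)\le U(y+h)-U(y)\le U'(y)e_+(h),\qquad y,h\in\R.
\]
Let $\xi$ be the optimal terminal wealth from a state $z$ with $t<T$, and let $\xi'$ be any other terminal wealth attainable from $z$ under the constraint. Optimality gives $\E[U'(\xi)(\xi'-\xi)]\le0$. The function $e_+$ is increasing and concave. Jensen's inequality under the weight $U'(\xi)$ therefore gives $\E U(\xi'+h)\le\Vcal(z)+\E[U'(\xi)]e_+(h)$. Using $\xi+h$ for the lower bound, we obtain
\[
\E[U'(\xi)]\,e_-(h)\le\Vcal(t,x+h,u)-\Vcal(z)\le\E[U'(\xi)]\,e_+(h).
\]
Thus $\Vcal_x/\rt_+\le-\Vcal_{xx}\le\Vcal_x/\rt_-$. Apply this at $Z_{t+d}$ and take $\E_t$ to get $\rho_t\in[\rt_-,\rt_+]$.

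The optimal order therefore stays at a positive distance from the boundary of $K$. It follows that $\E[U'(\xi)(\xi'-\xi)]=0$ for every bounded change of the orders. Since $U'(\xi)\in L^2$, the same holds for every square integrable change. By strict concavity, $\xi$ is the unique optimal wealth of the unconstrained problem. It determines the orders, by \eqref{eq:coer}.
\end{proof}

These bounds are uniform in $d$, which allows us to price a small delay. The argument is of the kind used for infrequent trading, see \cite{Ro}. Let $\lambda=b/\sigma$ and let $\Q$ be the risk neutral measure. Let $v(t,x)$ be the value without delay, and $X^0$ the optimal wealth without delay started from $x$ at time $0$.

\begin{proposition}
Assume also that $\rt$ is $C^1$ with bounded derivative, and that the initial orders $u$ equal Merton's position at $(0,x)$. With $R=\rt(X^0_T)$, as $d\to0$,
\[
v(0,x)-\Vcal(0,x,u)=d\,\lambda^2\,v_x(0,x)\ \E^\Q\Big[R\log\frac{R}{\E^\Q[R]}\Big]+o(d).
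\]
\end{proposition}

\begin{proof}
Let $h(y)=(U')^{-1}(e^{-y})$, so that $h'=\rt(h)$, and let $h(t,y)=\E h(y+\lambda W_{T-t}-\lambda^2(T-t)/2)$. The martingale method \cite{CH} gives $v_x(t,h(t,y))=e^{-y}$ and $v_x(t,X_t^0)=v_x(0,x)\E_t[d\Q/d\P]$. Put $\Gamma=-v_{xx}$ and $\varrho=v_x/\Gamma$. Then $\varrho(t,h(t,y))=h_y(t,y)\in[\rt_-,\rt_+]$. Hence $\varrho_x$ is bounded and continuous, and $\log\Gamma$ is Lipschitz in $x$. Also $R_t=\varrho(t,X^0_t)$ is a $\Q$-martingale with $R_T=R$ and $d\langle R\rangle_t=\lambda^2R_t^2\varrho_x^2\,dt$.

For a bounded control, It\^o's formula gives
\begin{equation}\label{eq:loss}
v(0,x)-\E U(X_T)=\tfrac12\E\int_0^T\Gamma(t,X_t)\big(\sigma a_t-\lambda\varrho(t,X_t)\big)^2dt.
\end{equation}
We only need controls bounded by $b\rt_+/\sigma^2$, and the estimates below are uniform over them. The interval $[0,d]$ contributes $o(d)$. For $t>d$, write $\sigma a_t-\lambda\varrho(t,X_t)=\mu_t-\xi_t$, where $\mu_t=\sigma a_t-\lambda\varrho(t,X_{t-d})$ is $\Fcal_{t-d}$-measurable. In every $L^p$,
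\[
\xi_t=\lambda\varrho_x(t,X_{t-d})\int_{t-d}^t\sigma a_s\,dW_s+o(\sqrt d),\qquad
\frac{\Gamma(t,X_t)}{\Gamma(t,X_{t-d})}\to1.
\]
With $\Gamma=\Gamma(t,X_t)$, it follows that
\begin{align*}
\E[\Gamma(\mu_t-\xi_t)^2]&\ge\E[\Gamma\xi_t^2]-\E\Big[\frac{\E_{t-d}[\Gamma\xi_t]^2}{\E_{t-d}[\Gamma]}\Big]=\E[\Gamma\xi_t^2]+o(d),\\
\E[\Gamma\xi_t^2]&=\lambda^2\,\E\Big[(\Gamma\varrho_x^2)(t,X_{t-d})\int_{t-d}^t\sigma^2a_s^2\,ds\Big]+o(d).
\end{align*}
The control defined by $\mu=0$ has loss $O(d)$, and so does the optimal one. For both, \eqref{eq:loss} gives $\sigma a-\lambda\varrho(\cdot,X)\to0$ in $L^2$. Gronwall's lemma then gives $X\to X^0$ and $\sigma a_t\to\lambda R_t$ in $L^2(dt\otimes d\P)$. We use the first control for the upper bound and the second for the lower bound. The optimal loss divided by $d$ therefore tends to
\[
\frac{\lambda^4}2\,\E\int_0^T(\Gamma\varrho_x^2)(t,X_t^0)R_t^2\,dt
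=\frac{\lambda^2}2\,v_x(0,x)\,\E^\Q\int_0^T\frac{d\langle R\rangle_t}{R_t}.
\]
It\^o's formula for $R_t\log R_t$ concludes the proof.
\end{proof}

\appendix
\section{Proof of Theorem \ref{T:main}}\label{app}

After some estimates that hold on the whole horizon, we argue backward over slices of length $d$. On each slice we
\begin{enumerate}[label=(\arabic*)]
\item differentiate $V$ in the most recent pending controls, using its regularity one delay later;
\item deduce that $V$ solves a linear heat equation with a H\"older source;
\item conclude that $D^2V$ is H\"older.
\end{enumerate}
One fact is used throughout: if $s\le s'\le s+d$, the controls on $[s,s']$ are $\Fcal_s$-measurable, so $X_{s'}$ is Gaussian given $\Fcal_s$. Note also that convexity and growth give $|Df|+|Dg|\le Cw$ almost everywhere.

\subsection{Estimates on the whole horizon}

For $u\in\Ucal$ write $\sP_{t,s}F(x)=\E F(X^{t,x,u}_s)$. All bounds below are uniform in $u$.

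\begin{lemma}[Heat kernel and Schauder estimates]\label{L:heat}
If $F$ is locally Lipschitz with $|DF|\le Cw$, then
\begin{equation}\label{eq:heat}
|D^j\sP_{t,s}F|\le Cw\,(s-t)^{(1-j)/2},\qquad 1\le j\le4.
\end{equation}
If $(F_s)$ is a measurable family of uniformly H\"older functions of $x$ and $t\le r\le T$, then $\Psi=\int_r^T\sP_{t,s}F_s\,ds$ is $C^2$, and $|D^2\Psi(x)-D^2\Psi(x')|\le Ce^{C|x|^2}|x-x'|^\theta$ for $|x-x'|\le1$.
\end{lemma}

\begin{proof}
Differentiating the Gaussian density gives $D^j\sP_{t,s}F(x)=\E[(F(X_s)-F(x))\pi_j]$, where $\E\pi_j=0$ and $\E|\pi_j|^2\le C(s-t)^{-j}$. This proves \eqref{eq:heat}. For H\"older $F$ it gives the bound $(s-t)^{-j/2}\omega(x,s-t)$. Taking $j=2,3$, we see that the values of $D^2\sP_{t,s}F_s$ at $x$ and $x'$ differ by at most
\[
Ce^{C|x|^2}(s-t)^{\theta-1}\min\Big\{1,\frac{|x-x'|}{\sqrt{s-t}}\Big\}
\le Ce^{C|x|^2}(s-t)^{\theta/2-1}|x-x'|^\theta.
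\]
This bound and the bound for $j=2$ are integrable in $s$.
\end{proof}

If $g$ has kinks, $D^2V(r,\cdot,u)$ may blow up as $r\to T$. We avoid this by averaging the last slice. Set $\Phi(r,x,u)=V(r,x,u)$ for $r\le S$, and for $r\in[S,T]$ set
\begin{equation}\label{eq:Phi}
\Phi(r,\cdot,u)=\sP_{S,r}V(r,\cdot,u)=\sP_{S,T}\,g+\int_r^T\big(\sP_{S,s}f(s,\cdot)+\ell(s,u_s)\big)ds.
\end{equation}

\begin{lemma}\label{L:c11}
The function $\Phi$ is convex and locally $C^{1,1}$ in $x$, with $|\Phi|+|D\Phi|+|D^2\Phi|\le Cw$. Moreover $|\Phi(z)-\Phi(z')|\le Cw(x)|z-z'|^{1/2}$ when $|x-x'|\le1$.
\end{lemma}

\begin{proof}
For times in $[S,T]$ this follows from \eqref{eq:Phi} and \eqref{eq:heat}. Let $t\le t'\le S$. For $|x-x'|\le1$ and any $K$-valued progressive processes, It\^o's isometry gives
\begin{equation}\label{eq:J}
|J(t,x;a)-J(t',x';a')|\le Cw(x)\big(|t-t'|+|x-x'|+\E\|a-a'\|\big)^{1/2}.
\end{equation}
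A control in $\Acal(t',u')$ becomes one in $\Acal(t,u)$ when it is overwritten by $u$ on $[0,t+d]$. A control in $\Acal(t,u)$ becomes one in $\Acal(t',u')$ when it is overwritten by $u'$ on $[0,t'+d]$ and the Brownian path on $[t,t']$ is frozen. This proves the continuity estimate.

Since $J$ is jointly convex in $(x,a)$, the function $V$ is convex in $x$. Now fix $a$. Condition $g(X_T)$ on $\Fcal_S$, and $f(s,X_s)$ on $\Fcal_{(s-d)\vee t}$. Then \eqref{eq:heat} shows that $J(t,\cdot\,;a)$ has Hessian at most $Cw$. So the infimum $V$ is locally semiconcave with constant $Cw$. A function that is both convex and semiconcave is $C^{1,1}$.
\end{proof}

\begin{lemma}[Stability]\label{L:stab}
Each $z\in\Zcal$ has a unique optimal control $a^z$, and
\[
\E\|a^z-a^{z'}\|\le\omega(|x|+|x'|,|z-z'|).
\]
In cases \textup{(ii)} and \textup{(iii)} of \textup{(A3)}, the function $\Phi(r,\cdot,u)$ is strongly convex on every ball.
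\end{lemma}

\begin{proof}
The cost is convex and continuous on $\Acal(t,u)$, which is a bounded closed convex subset of $L^2$. So it has a minimizer $a^z$. We show that
\begin{equation}\label{eq:growth}
\E\|a-a^z\|\le\omega\big(x,J(t,x;a)-V(z)\big),\qquad a\in\Acal(t,u).
\end{equation}
This gives uniqueness. It also gives stability: for $t\le t'$, overwrite $a^{z'}$ by $u$ on $[0,t+d]$ and use \eqref{eq:J} and Lemma \ref{L:c11}.

In case (i), \eqref{eq:growth} follows at once from strong convexity. Consider case (ii). Let $X,X'$ be the states for two controls $a,a'$, possibly started from different points. Put $\Delta=X-X'$ and $\bar X=(X+X')/2$. The drift of $\Delta$ is bounded by a constant times its volatility, and the latter is at least $c|a-a'|$. It\^o's formula for $e^{Cs}|\Delta_s|^2$ gives, for $s\le s'$,
\begin{equation}\label{eq:coer}
\E_s|\Delta_{s'}|^2\ge c\,|\Delta_s|^2+c\,\E_s\int_s^{s'}|a_r-a'_r|^2dr.
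\end{equation}
A nonzero Gaussian vector $\xi$ in $\R^n$, centered or not, satisfies $\P(|\xi|^2\le\gamma^2\E|\xi|^2)\le C\gamma$. Hence, for $s'\le s+d$ and any event $E$, taking $\gamma$ proportional to $\P(E|\Fcal_s)$,
\begin{equation}\label{eq:anti}
\E_s\big[1_E(|\Delta_{s'}|^2\wedge1)\big]\ge c\,\P(E|\Fcal_s)^3\,\big(\E_s|\Delta_{s'}|^2\wedge1\big).
\end{equation}
Second differences of a convex function increase with the step. So there is a ball $B$ such that
\[
G:=g(X_T)+g(X'_T)-2g(\bar X_T)\ge c\,1_B(\bar X_T)\,(|\Delta_T|^2\wedge1).
\]
By ellipticity, $\P(\bar X_T\in B|\Fcal_S)\ge ce^{-C|\bar X_S|^2}$. Thus \eqref{eq:anti} yields
\begin{equation}\label{eq:G}
\E_S[G]\ge c\,e^{-C|\bar X_S|^2}\big(\E_S|\Delta_T|^2\wedge1\big).
\end{equation}
Inequality \eqref{eq:G} also holds in case (iii). There we first integrate out the uncontrolled noise on $[T-d/2,T]$. This leaves $\Delta_T$ unchanged and replaces $g$ by a smooth function with positive second derivative. The remaining conditional variance is still bounded below.

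Now take $a'=a^z$ and the same starting point, and put $\delta=J(t,x;a)-V(z)$. Since $\bar X$ is the state for the admissible control $(a+a^z)/2$, we have $\E G\le\delta$. By \eqref{eq:G}, $\E_S|\Delta_T|^2\wedge1\le\omega(\bar X_S,\E_SG)$. As $\E|\Delta_T|^4\le C$, inequality \eqref{eq:omega} gives $\E|\Delta_T|^2\le\omega(x,\delta)$. Then \eqref{eq:coer} gives \eqref{eq:growth}.

For the last claim, let $a,a'$ be optimal from $x+h$ and $x-h$, with $|h|\le1$. The second difference of $V(t,\cdot,u)$ at $x$ with step $h$ is at least $\E G$. Choose $t=s_0\le\dots\le s_j=S$ with steps at most $d$ and $j\le T/d$. Put $E_i=\{|\bar X_{s_i}-x|\le iL\}$, with $L$ so large that $\P(E_{i+1}|\Fcal_{s_i})\ge\frac12$ on $E_i$. By \eqref{eq:G}, \eqref{eq:coer} and repeated use of \eqref{eq:anti},
\[
\E G\ge ce^{-C|x|^2}\,\E\big[1_{E_j}(|\Delta_{s_j}|^2\wedge1)\big]\ge\dots\ge ce^{-C|x|^2}|h|^2.
\]
This proves the claim for $r\le S$. For $t=S$ it shows that $\sP_{S,T}\,g$ is strongly convex on balls, which covers $r\ge S$.
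\end{proof}

\subsection{The slice $[T-d,T]$}

For $\tau\in[0,S]$, consider the property
\begin{equation}\tag{$R_\tau$}
\Phi(r,\cdot,u)\in C^2\text{ and }D^2\Phi\text{ is H\"older in }x,\text{ uniformly in }r\in[\tau,T]\text{ and }u\in\Ucal.
\end{equation}
Property $(R_S)$ follows from \eqref{eq:Phi} and Lemmas \ref{L:heat} and \ref{L:c11}. For an interval $I$, two elements $u,u'$ of $\Ucal$ and a pair $\Pi=(p,P)$, write
\[
\Lambda_I(\Pi)=\int_I\big[H(s,u'_s,\Pi)-H(s,u_s,\Pi)\big]ds.
\]

\begin{lemma}\label{L:last}
If $u$ and $u'$ differ only on $I=[r,r+\eps]\subset[S,T]$, then
\[
V(S,x,u')-V(S,x,u)=\Lambda_I\big((D\Phi,D^2\Phi)(r,x,u)\big)+O\big(w(x)\eps^{3/2}\big).
\]
\end{lemma}

\begin{proof}
For $s\ge r+\eps$, the mean of $X_s$ moves by $\mu=\int_I(b(\cdot,u')-b(\cdot,u))$ and its covariance by $M=\int_I(\Sigma(\cdot,u')-\Sigma(\cdot,u))$. Both are $O(\eps)$. Interpolate these parameters linearly. Differentiation along the interpolation acts on Gaussian integrals as the operator $\mu\cdot D+\frac12\tr(MD^2)$. By \eqref{eq:heat}, the first order expansion of $\sP_{S,s}f(s,\cdot)$ has remainder $O(w\eps^2(s-S)^{-3/2})$, and that of $\sP_{S,T}\,g$ has remainder $O(w\eps^2)$. Integration over $s\ge r+\eps$ gives $O(w\eps^{3/2})$. The terms $f(s,\cdot)$ with $s\in I$ contribute $O(w\eps^{3/2})$ to each side. The terms in $\ell$ agree exactly.
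\end{proof}

\subsection{Changing a short block of pending controls}

Changing the volatility during a time $\eps$ moves the state by $\sqrt\eps$. We show that it moves the value only by $\eps$. The difficulty is that the decisions taken during this time are correlated with the displacement. We use Landau's inequality
\begin{equation}\label{eq:landau}
|D\psi(x)|\le C\big(A_0+\sqrt{A_0A_2}\big),\qquad A_j=\sup_{|y-x|\le1}|D^j\psi(y)|.
\end{equation}

\begin{lemma}\label{L:lip}
If $z\in\Zcal$ and $u,u'$ differ within the window only on an interval of length at most $\eps$, then $|V(t,x,u')-V(z)|\le Cw(x)\eps$.
\end{lemma}

\begin{proof}
Let $\gamma$ be the supremum of $|V(t,x,u')-V(z)|/w(x)$ over all such $z$ and $u'$. By Lemma \ref{L:c11}, $\gamma\le C$. Let $I=[r,r']\subset[t,t+d]$ be the interval. At the cost of a factor $2$, we may assume that $r\ge S$ or $r'\le S$. Put $a=a^z$, and let $a'\in\Acal(t,u')$ agree with $a$ after $t+d$. The corresponding states $X,X'$ agree up to time $r$.

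If $r\ge S$, then \eqref{eq:dpp} gives
\begin{equation}\label{eq:late}
V(t,x,u')-V(z)\le\E\big[V(S,X_S,a')-V(S,X_S,a)\big],
\end{equation}
which is at most $Cw\eps$ by Lemma \ref{L:last}.

If $r'\le S$, apply \eqref{eq:dpp} at time $r'$, where $a$ and $a'$ have the same window. Introduce the random function $\psi=V(r',\cdot,a)-V(r',\cdot,a^{|r})$. Then
\begin{equation}\label{eq:early}
\begin{split}
V(t,x,u')-V(z)\le{}&\int_I\big[\ell(s,u'_s)-\ell(s,u_s)\big]ds+Cw(x)\eps^{3/2}\\
&+\E\big[V(r',X'_{r'},a^{|r})-V(r',X_{r'},a^{|r})\big]\\
&+\E\big[\psi(X'_{r'})-\psi(X_{r'})\big].
\end{split}
\end{equation}
The increments $X_{r'}-X_r$ and $X'_{r'}-X_r$ are Gaussian and independent of $(X_r,a^{|r})$. Their means and covariances are $O(\eps)$. So the second line is $O(w\eps)$ by Lemma \ref{L:c11}.

Within the window at time $r'$, the controls $a$ and $a^{|r}$ differ only on $[r+d,r'+d]$. Hence $|\psi|\le\gamma w$. Since $|D^2\psi|\le Cw$, inequality \eqref{eq:landau} gives $|D\psi|\le Cw\sqrt\gamma$. The third line is therefore at most $Cw\sqrt{\gamma\eps}$. Exchanging $u$ and $u'$, we obtain $\gamma\le C\eps+C\sqrt{\gamma\eps}$, and so $\gamma\le C\eps$.
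\end{proof}

\subsection{From one slice to the previous one}

Assume $(R_\tau)$. For $z\in\Zcal$ and $r\in[t\vee\tau,t+d]$, define
\[
\Pi(z;r)=\E\big[(D\Phi,D^2\Phi)(r,X^z_{r\wedge S},a^z)\big],\qquad
\delta V(z;r,k)=H\big(r,k,\Pi(z;r)\big),
\]
where $X^z$ is the optimal state. The starting time $t$ may be smaller than $\tau$.

\begin{lemma}\label{L:diff}
Under $(R_\tau)$, the functions $D\Phi$ and $D^2\Phi$ are H\"older in $(r,x,u)$ for $r\ge\tau$, and $\Pi$ is H\"older in $(z,r)$. Moreover $V$ satisfies \eqref{eq:deriv} for every $z\in\Zcal$ and every $u'$ that agrees with $u$ on $[0,\tau]$, the integral being taken over $r\ge\tau$.
\end{lemma}

\begin{proof}
Suppose that $D^2\psi$ is H\"older and $|\psi|\le Cw\delta$, with $\delta\le1$. Comparing $D^2\psi$ with second differences of step $\delta^{1/3}$, and then using \eqref{eq:landau}, we get
\begin{equation}\label{eq:interp}
|D^2\psi(x)|\le\omega(x,\delta),\qquad |D\psi(x)|\le\sqrt\delta\;\omega(x,\delta).
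\end{equation}
Apply this to $\psi=\Phi(r,\cdot,u)-\Phi(r',\cdot,u')$. With Lemma \ref{L:c11}, it proves the first claim. By Lemma \ref{L:stab} and It\^o's isometry,
\[
\E\|a^z-a^{z'}\|+\E|X^z_{r\wedge S}-X^{z'}_{r'\wedge S}|\le\omega\big(|x|+|x'|,\,|z-z'|+|r-r'|\big).
\]
So $\Pi$ is H\"older, by \eqref{eq:omega}.

Next let $u,u'$ differ only on $I=[r,r']\subset[t\vee\tau,t+d]$, where $\eps=r'-r\le1$ and either $r\ge S$ or $r'\le S$. We claim that
\begin{equation}\label{eq:spike}
\big|V(t,x,u')-V(z)-\Lambda_I(\Pi(z;r))\big|\le\eps\,\omega(x,\eps).
\end{equation}
It suffices to bound the expression inside the absolute value from above. The lower bound then follows by exchanging $u$ and $u'$, because $\Pi$ is H\"older. For $r\ge S$, the upper bound follows from \eqref{eq:late} and Lemma \ref{L:last}.

For $r'\le S$ we return to \eqref{eq:early}. Lemma \ref{L:lip} gives $|\psi|\le Cw\eps$, so \eqref{eq:interp} gives $|D\psi|\le\sqrt\eps\,\omega(\cdot,\eps)$. The third line of \eqref{eq:early} is thus at most $\eps\,\omega(x,\eps)$. In the second line, condition on $\Fcal_r$ and expand $V(r',\cdot,a^{|r})$ to second order at $X_r$. The first two lines then add up to
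\[
\E\,\Lambda_I\big((DV,D^2V)(r',X_r,a^{|r})\big)+O\big(\eps\,\omega(x,\eps)\big).
\]
We may replace $r'$ by $r$ with an error of the same order. Since $V(r,\cdot,a^{|r})=V(r,\cdot,a)$ and $\Lambda_I$ is affine, this proves \eqref{eq:spike}.

For a general $u'$, take a partition of $[t\vee\tau,t+d]$ with mesh $\eps$, having $S$ as a node if $S$ lies in this interval. Change $u$ into $u'$ one block at a time, and apply \eqref{eq:spike} to each block. The errors add up to at most $\omega(x,\eps)$. Every intermediate control is within $\|u'-u\|$ of $u$. Also, $H(s,k,\Pi)-H(s,k',\Pi)$ is Lipschitz in $\Pi$ with constant $C|k-k'|$. So replacing the values of $\Pi$ by $\Pi(z;s)$ in all the integrals costs at most $\|u'-u\|\,\omega(x,\|u'-u\|+\eps)$. Let $\eps\to0$.
\end{proof}

\begin{lemma}\label{L:step}
Assume $(R_\tau)$ and let $\tau'=(\tau-d)\vee0$. Then $V$ satisfies \eqref{eq:mild} for $\tau'\le t\le t'\le S$, and $(R_{\tau'})$ holds.
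\end{lemma}

\begin{proof}
First let $\eps=t'-t\le d$. On $[t,t']$ every admissible control produces the same state $X=X^{t,x,u}$. Hence
\[
V(z)=\E\int_t^{t'}\big(f(s,X_s)+\ell(s,u_s)\big)ds+\inf_{a\in\Acal(t,u)}\E\,V(t',X_{t'},a).
\]
Within the window at time $t'$, the control $a$ differs from $u$ only on $I=[t+d,t'+d]$. Since $t+d\ge\tau$, Lemma \ref{L:diff} applies path by path. With the deterministic pair $\Pi_0=\Pi(z;t+d)$, it gives
\[
\E\,V(t',X_{t'},a)=\E\,V(t',X_{t'},u)+\E\int_I\big[H(r,a_r,\Pi_0)-H(r,u_r,\Pi_0)\big]dr+O\big(\eps\,\omega(x,\eps)\big),
\]
uniformly in $a$. The expected integral is minimized by a deterministic measurable selection of minimizers of $H(r,\cdot,\Pi_0)$. After minimizing, replace $\Pi_0$ by $\Pi(r-d,X_{r-d},u;r)$, with an error of the same order. We obtain \eqref{eq:mild} on $[t,t']$ up to $\eps\,\omega(x,\eps)$. For general $t\le t'$, sum along a partition using the Markov property of $X^{t,x,u}$, and let the mesh tend to zero. This proves \eqref{eq:mild}.

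Taking $t'=S$, we get for $t\in[\tau',S]$
\[
V(t,\cdot,u)=\sP_{t,T}\,g+\int_t^T\ell(s,u_s)\,ds+\int_t^T\sP_{t,s}F_s\,ds,\qquad
F_s=f(s,\cdot)+1_{s\le S}\,NV(s,\cdot,u).
\]
The quantity $NV(s,x,u)$ is a Lipschitz function of $\Pi(s,x,u;s+d)$, uniformly in $s$ and $u$. So the functions $F_s$ are uniformly H\"older in $x$. By Lemma \ref{L:heat}, and since $T-t\ge d$, the function $V(t,\cdot,u)$ is $C^2$ and
\[
|D^2V(t,x,u)-D^2V(t,x',u)|\le Ce^{C|x|^2}|x-x'|^\theta,\qquad |x-x'|\le1.
\]
Together with the bound $|D^2V|\le Cw$ of Lemma \ref{L:c11}, this gives $(R_{\tau'})$.
\end{proof}

We can now conclude. Starting from $(R_S)$, finitely many applications of Lemma \ref{L:step} give $(R_0)$. With $\tau=0$, Lemmas \ref{L:c11} and \ref{L:diff} give conditions (a) and (b) of Definition \ref{D:sol}. Lemma \ref{L:step} gives \eqref{eq:mild}, hence (c). For $r\le S$, formula \eqref{eq:repr} is the definition of $\delta V$. For $S<r<T$ it follows from \eqref{eq:Phi} by conditioning on $\Fcal_S$.

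Finally, let $P$ be the matrix component of $\Pi(z;r)$. It is nonnegative, so $k\mapsto\tr(\sigma(r,k)^\top P\sigma(r,k))$ is convex. In case (i), strict convexity of $\delta V(z;r,\cdot)$ comes from $\ell$. In cases (ii) and (iii), $P$ is positive definite by Lemma \ref{L:stab}, and strict convexity follows because $\sigma(r,\cdot)$ is affine and injective. \qed

\end{document}
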